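\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition,sibling=theorem]{prop}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Example,style=definition,qed=$\square$]{example}

\newcommand{\confdom}{[\bot,\top]}
\newcommand{\Fp}{{}^{+}\!F}
\newcommand{\id}{\mathrm{id}}

\title{Additive Confidence by Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{richardson} says that learning with a degree of confidence drawn from a continuum amounts to following a flow for some length of time. Its proof assembles a vector field from local sections and a partition of unity, and then integrates it. We construct the flow directly, by repeatedly splitting an update into two equal halves. The construction needs only compactness and the intermediate value theorem. It works in any Hausdorff belief space, and the resulting translation from confidence to time does not depend on the belief state. We verify every axiom for the flow. For one clause, the one-sided derivative at time zero, we use a $C^1$ condition that appears in the original proof but not in the original statement. A counterexample shows that this condition cannot simply be dropped.
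\end{abstract}

\section{Introduction}\label{sec:intro}

Why should it be possible to measure trust on a scale that adds? In the framework of \citet{richardson}, a learner in belief state $\theta$ who receives an observation with confidence $\chi$ moves to a state $F(\chi,\theta)$. Confidences combine by an associative operation about which almost nothing is assumed. Even so, the main theorem of that paper converts them into durations, so that combining confidences becomes adding times. We give an elementary reason for this: an update can be cut in half.

\begin{example}\label{ex:mix}
Fix an event $\phi$. In Richardson's opening example, a prior $\mu$ with $\mu(\phi)>0$ is updated to
\[
F(\alpha,\mu)=(1-\alpha)\,\mu+\alpha\,(\mu\mid\phi),\qquad \alpha\in[0,1].
\]
Two updates of confidence $1-\sqrt{1-\alpha}$ have the effect of one update of confidence $\alpha$. Declare that confidence $1/2$ takes one unit of time. Then $1-2^{-1/2}$ must take half a unit, $1-2^{-1/4}$ a quarter, and so on. Composing these pieces and filling the gaps assigns to $\alpha$ the time $-\log_2(1-\alpha)$, which is the formula for the weight of evidence of \citet{shafer}.
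\end{example}

Building a scale from ever smaller units is an old idea. It goes back to \citet{holder} and runs through the theory of associative operations on intervals \citep{aczel,clifford,faucett,mostert,ling,craigen}. The passage from square roots to dyadic powers to real powers is standard in that literature, and we claim no credit for it. The closest treatment we know is that of \citet{gluck}, who starts from square roots in a strictly ordered semigroup on an interval. Those results assume that the operation is continuous or monotone, and a confidence domain need be neither. Our task is to get the order and the square roots from the axioms for learning.

The only earlier proof of the representation theorem that we know is Richardson's own, which differentiates $F$. The next example shows why that route takes work.

\begin{example}\label{ex:relabel}
Relabel the confidences of Example~\ref{ex:mix} by $\alpha=\chi^2$. The available updates are the same as before, but now $\partial F/\partial\chi$ vanishes identically at $\chi=0$, so it does not generate the flow.
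\end{example}

To cope with such cases, the original proof collects derivatives at other confidence values and shows that they are parallel. It finds suitable submersion points by a constant-rank argument, takes local sections through them, glues the resulting fields with a partition of unity, and solves a differential equation. Halving concerns the updates and ignores their labels, so it needs none of these steps.

\paragraph{Contributions.}
Section~\ref{sec:model} recalls the axioms. Section~\ref{sec:rep} states the representation theorem, strengthened so that one translation serves all belief states, and examines the two ends of the confidence scale. The complete proof is in Appendix~\ref{app:main}. It consists of three short lemmas, the dyadic construction, and a check of the axioms. Appendix~\ref{app:further} contains the counterexample and some supplements, none of which the proof uses.

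\section{A Formal Model of Confidence and Commitment}\label{sec:model}

The definitions in this section are those of \citet{richardson}. One observation is fixed throughout and left out of the notation.

\subsection{Confidence Domains}

A \emph{confidence domain} $\confdom$ is an ordered set with least element $\bot$, greatest element $\top$, and an associative operation $*$ satisfying $\bot*\chi=\chi$ and $\top*\chi=\top$. It is a \emph{continuum} if it is a connected, totally ordered one-manifold with two endpoints, that is, a copy of the interval $[0,1]$. The operation $*$ need not be continuous, monotone or commutative. The \emph{additive domain} is $[0,\infty]$ under $+$.

\subsection{Commitment Functions}

Let $\Theta$ be a Hausdorff space of belief states, for instance a manifold. Given $F:\confdom\times\Theta\to\Theta$, we call $F(\chi,\cdot)$ an \emph{update} and $F(\cdot,\theta)$ a \emph{trajectory}. Let $\Theta_F$ be the largest open set such that $F$ is continuous on $[\bot,\top)\times\Theta_F$. Then $F$ is a \emph{commitment function} if the following hold.

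\begin{enumerate}[label=\textbf{[L\arabic*]},leftmargin=3em]
\item $F(\bot,\theta)=\theta$.
\item Trajectories are continuous. If $\Theta$ is a manifold, then trajectories are differentiable, and updates are differentiable on $\Theta_F$.
\item There is a continuous $\delta:\{(\chi',\chi):\chi'\ge\chi\}\times\Theta\to\confdom$ such that $\delta(\chi,\chi,\theta)=\bot$ and
$F\big(\delta(\chi',\chi,\theta),F(\chi,\theta)\big)=F(\chi',\theta)$.
\item If $\chi_0\le\chi\le\chi_1$ and $F(\chi_0,\theta)=F(\chi_1,\theta)$, then $F(\chi,\theta)=F(\chi_0,\theta)$.
\item $F(\chi,F(\chi',\theta))=F(\chi*\chi',\theta)$.
\end{enumerate}
A \emph{commitment flow} is a commitment function on the additive domain.

\paragraph{Smoothness.}
The original proof takes $\Theta$ to be a manifold and uses more smoothness than L2 spells out. Its lemma on submersion points relies on the following condition.
\begin{enumerate}[label=\textbf{[C]},leftmargin=3em]
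\item $F$ is $C^1$ near $\{\bot\}\times\Theta$.
\end{enumerate}
Its main argument also takes $F$ to be $C^2$ on $\Theta_F$. We use [C] for a single one-sided derivative, and we do not use second derivatives.

\section{The Additive Representation}\label{sec:rep}

\begin{restatable}{theorem}{addrep}\label{thm:main}
Let $F$ be a commitment function on a continuum $\confdom$. There are a continuous nondecreasing $g:\confdom\to[0,\infty]$ and a map $\Fp:[0,\infty]\times\Theta\to\Theta$ such that
\[
\Fp(g(\chi),\theta)=F(\chi,\theta)\qquad\text{for all $\chi$ and $\theta$,}
\]
and the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $\Fp$ satisfies L1--L5, with one possible exception: when $\Theta$ is a manifold, a trajectory may lack a one-sided derivative at time $0$.
\item Under {\upshape[C]} there is no exception, so $\Fp$ is a commitment flow.
\end{enumerate}
\end{restatable}

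Taking $g(\chi,\theta):=g(\chi)$ gives Richardson's theorem, from less smoothness than its original proof uses. Since all updates lie on one flow, it also follows that they commute with one another.

Richardson lets $g$ depend on $\theta$ in order to accommodate operations such as $*=\max$. The example offered for this does not conflict with Theorem~\ref{thm:main}, because it falls outside the axioms.

\begin{example}
Let $F(\chi,\theta)=\max\{\chi,\theta\}$ on $[0,1]^2$. L3 would force $\delta(\chi',\chi,0)=\chi'$ whenever $\chi'>\chi$, and also $\delta(\chi,\chi,0)=0$. No continuous $\delta$ does both.
\end{example}

\subsection{The Arc of Updates}

The proof studies the set of updates under composition. By L2 and L4, this set is an arc running from the identity to the full-confidence update. Composition is monotone on the arc (Lemma~\ref{lem:order}). Axiom L3 then supplies two facts. Because $\delta$ vanishes on the diagonal, a trajectory can be traversed in small steps, so repeating any nontrivial update approaches full confidence (Lemma~\ref{lem:arch}). Because $\delta$ is continuous, there is a moment when the confidence spent equals the confidence still needed, so updates have halves (Lemma~\ref{lem:half}). From there we proceed as in Example~\ref{ex:mix}.

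\subsection{The Two Endpoints}

\paragraph{No Confidence.}
If one keeps only the wording of L2, discards [C], and demands a derivative at time $0$ from every state, then the original statement is false. So no proof can remove the exception in part~(a).

\begin{restatable}{prop}{counter}\label{prop:counter}
There is a commitment function $F:[0,1]\times\mathbb R^3\to\mathbb R^3$ that cannot be written as $F(\chi,\theta)=G(g(\chi,\theta),\theta)$ with $g$ continuous and $G$ a commitment flow whose trajectories are all differentiable at time $0$.
\end{restatable}

\paragraph{Full Confidence.}
At the other end, L3 asks for more than seems intended. In Example~\ref{ex:mix}, a prior with $0<\mu(\phi)<1$ forces $\delta(1,\alpha,\mu)=1$ for all $\alpha<1$, so $\delta$ is discontinuous at $(1,1,\mu)$. Our proof also covers the more lenient axioms that admit this example.

\begin{restatable}{prop}{lenient}\label{prop:lenient}
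Theorem~\ref{thm:main} remains true if, for both $F$ and $\Fp$, we waive the continuity of $\delta$ at the points $(\top,\top,\theta)$ and the differentiability of trajectories at $\top$.
\end{restatable}

\section{Conclusion}

The additive form of confidence is a consequence of order and connectedness. One can build it by halving before any derivative is taken, and the same scale then serves every belief state. When $F$ is $C^1$, the vector field with which the original proof begins can be read off from the flow afterwards (Proposition~\ref{prop:extra}). Our argument depends throughout on the total order, and it says nothing about confidence domains of higher dimension.

\appendix

\section{Proof of the Main Result}\label{app:main}

Identify $\confdom$ with $[0,1]$, write $F_x=F(x,\cdot)$, and let
\[
S=\{F_x:x\in[0,1]\},\qquad \id=F_0,\qquad P=F_1 .
\]
We write $ab$ for $a\circ b$ and $a\theta$ for $a(\theta)$. By L5, $S$ is closed under composition, and $Pa=P$ for all $a\in S$. If $S=\{\id\}$, the theorem holds with $g=0$ and $\Fp(t,\theta)=\theta$, so assume otherwise.

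Give $S$ the topology of pointwise convergence, which is Hausdorff. By L2 the map $x\mapsto F_x$ is continuous, so $S$ is compact and connected. By L4 its fibers are closed intervals, so $S$ inherits a total order from $[0,1]$, with least element $\id$ and greatest element $P$. The rays $[\id,a]$ and $[a,P]$ are images of compact intervals, hence closed. The order topology is therefore a Hausdorff topology coarser than the given compact one, and so the two agree. In particular, $S$ has suprema, it has an element strictly between any two distinct elements, and it obeys the intermediate value theorem. In this notation L4 says that $a\le b\le c$ and $a\theta=c\theta$ imply $b\theta=a\theta$.

\subsection{Order, Repetition, and Halves}

\begin{lemma}\label{lem:order}
(i) For each $c\in S$, the map $a\mapsto ac$ is nondecreasing, with image $[c,P]$.
(ii) If $a\le a'$ and $b\le b'$, then $ab\le a'b'$.
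\end{lemma}

\begin{proof}
(i) The map is continuous for pointwise convergence, and it sends $\id$ to $c$ and $P$ to $P$. Suppose $a<b$ but $bc<ac$. The intermediate value theorem on $[b,P]$ gives $b'\ge b$ with $b'c=ac$. Then L4, applied at every state $c\theta$, gives $bc=ac$, a contradiction. So the map is nondecreasing, and its image is $[c,P]$ by connectedness.

(ii) We first show that $av\ge a$ for all $a,v\in S$. Suppose $av<a$. Since $\id\,v\ge\id$, the continuous map $r\mapsto rv$ has a fixed point $r\in[\id,a]$.\footnote{A similar crossing argument appears in the usual proof of H\"older's theorem on groups acting freely on the line; see \citet{ghys}.} By (i) we can write $a=wr$. Then $av=wrv=wr=a$, a contradiction. Now use (i) to write $b'=vb$. Since $a'v\ge a'\ge a$, (i) gives $a'b'=(a'v)b\ge ab$.
\end{proof}

\begin{lemma}\label{lem:arch}
For every $x>0$, the powers $F_x^{\,n}$ are nondecreasing and converge to $P$.
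\end{lemma}

\begin{proof}
The powers are nondecreasing by Lemma~\ref{lem:order}, so they converge to their supremum $b$. Suppose $b<P$, and choose $y$ with $b<F_y<P$. Fix any $\theta$. On the compact triangle $0\le\chi\le\chi'\le y$, the function $\delta(\chi',\chi,\theta)$ is uniformly continuous and vanishes on the diagonal. So for large $n$,
\[
d_i:=\delta\big(\tfrac{i}{n}y,\ \tfrac{i-1}{n}y,\ \theta\big)\le x\qquad(i=1,\dots,n).
\]
Put $c=F_{d_n}\cdots F_{d_1}$. Then $c\theta=F_y\theta$ by L3, and $c\le F_x^{\,n}\le b\le F_y$ by Lemma~\ref{lem:order}. Hence $b\theta=F_y\theta$ by L4. As $\theta$ was arbitrary, $b=F_y$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:half}
If $\id<u<P$, then $u=r^2$ for some $r$ with $\id<r<P$.
\end{lemma}

\begin{proof}
Write $u=F_y$, and choose $\theta$ with $u\theta\ne P\theta$. The continuous function $x\mapsto\delta(y,x,\theta)-x$ is nonnegative at $0$ and equals $-y$ at $y$, so it vanishes at some $x\in[0,y]$. For $r=F_x$, L3 gives $r^2\theta=u\theta$.

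Suppose $r^2\ne u$. By Lemma~\ref{lem:order}(i), these two elements are $a$ and $va$, in some order, with $v\ne\id$. Both send $\theta$ to $u\theta$, so $v$ fixes $u\theta$. So do the powers of $v$, and hence, by Lemma~\ref{lem:arch}, so does $P$. Thus $u\theta=Pu\theta=P\theta$, a contradiction. Therefore $r^2=u$, and this rules out $r=\id$ and $r=P$.
\end{proof}

\subsection{The Representation Theorem}

\addrep*

\begin{proof}
\textbf{Construction.}
Choose $u_0$ with $\id<u_0<P$. Lemma~\ref{lem:half} gives $u_1,u_2,\dots$, all different from $\id$, with $u_{k+1}^2=u_k$. On the nonnegative dyadic rationals put
\[
h(m/2^k)=u_k^{\,m}.
\]
This is well defined and nondecreasing, and $h(q+q')=h(q)h(q')$.

The range of $h$ is dense in $S$. Indeed, let $a<b$, and write $b=va$ with $v\ne\id$. For large $k$, Lemma~\ref{lem:arch} gives $v^{2^k}>u_0=u_k^{2^k}$, so $u_k<v$. The powers of $u_k$ run from $\id$ towards $P$, so for some $m\ge0$,
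\[
u_k^{\,m}\le a<u_k^{\,m+1}=u_k\,u_k^{\,m}\le va=b .
\]

Extend $h$ to $[0,\infty]$ by $h(t)=\sup\{h(q):q\le t,\ q\text{ dyadic}\}$, so that $h(\infty)=P$. A nondecreasing map with dense range has no jumps, so $h$ is continuous and onto. For finite $t,t'$ and dyadics $q\le t\le\bar q$ and $q'\le t'\le\bar q'$, Lemma~\ref{lem:order}(ii) gives $h(q+q')\le h(t)h(t')\le h(\bar q+\bar q')$. Passing to the limit,
\begin{equation}\label{eq:add}
h(t)h(t')=h(t+t').
\end{equation}
If $t$ or $t'$ is infinite, the lower bound alone gives \eqref{eq:add}.

Let $T\in(0,\infty]$ be the least time with $h(T)=P$. If $h(t+\varepsilon)=h(t)$ for some $\varepsilon>0$, then $h(t+n\varepsilon)=h(t)$ for all $n$ by \eqref{eq:add}, so $h(t)=P$. Hence $h$ restricts to an increasing homeomorphism $[0,T]\to S$. Define
\[
g(x)=\big(h|_{[0,T]}\big)^{-1}(F_x),\qquad \Fp(t,\theta)=h(t)\,\theta .
\]
Then $g$ is continuous and nondecreasing, and $\Fp(g(x),\theta)=F(x,\theta)$. The trajectories of $\Fp$ are continuous. It satisfies L1 because $h(0)=\id$, L4 because $h$ is monotone, and L5 by \eqref{eq:add}.

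It remains to check L3 and the derivatives in L2. Let $\lambda(t)$ be the least $x$ with $F_x=h(t)$. The function $\lambda$ is nondecreasing. Put $e=\lambda(\infty)>0$.

\medskip\noindent\textbf{Axiom L3.}
The obvious residual $t'-t$ is discontinuous at $t=t'=\infty$, so we cap it. Since $g$ is finite on $[0,e)$, the map $x\mapsto g(x)+x/(e-x)$ is an increasing homeomorphism $[0,e]\to[0,\infty]$. Its inverse $\kappa$ satisfies $g(\kappa(t))\le t$. The function
\[
\rho(t,\theta)=g\big(\delta(e,\kappa(t),\theta)\big)
\]
is continuous and vanishes at $t=\infty$. L3 for $F$ says that $h\big(\rho(t,\theta)+g(\kappa(t))\big)\theta=P\theta$, so by L4,
\begin{equation}\label{eq:rest}
\Fp(t',\theta)=P\theta\qquad\text{whenever } t'\ge t+\rho(t,\theta).
\end{equation}
Therefore $\min\{t'-t,\ \rho(t,\theta)\}$, with $\infty-\infty:=0$, is a valid residual from time $t$ to time $t'$. It vanishes for $t'=t$, and it is continuous even at $t=\infty$, because it lies between $0$ and $\rho$.

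\medskip\noindent\textbf{Derivatives in $\theta$ and at $t=\infty$.}
From now on $\Theta$ is a manifold. Each state has a neighborhood on which $\rho(t,\cdot)<1$ for some fixed finite $t$. On that neighborhood, \eqref{eq:rest} shows that all trajectories are constant from time $t+1$ on. So they are differentiable at $\infty$ in any chart. For the same reason $\Fp$ is continuous on all of $[0,\infty]\times\Theta_{\Fp}$, and composing with $g$ gives $\Theta_{\Fp}\subseteq\Theta_F$. Every update of $\Fp$ is an update of $F$, so it is differentiable on $\Theta_{\Fp}$.

\medskip\noindent\textbf{Derivatives at $0<t<\infty$.}
By Lebesgue's theorem, a monotone real function has a finite derivative almost everywhere. So $\lambda$ is differentiable at some $t_0$ with $0<t_0<\min\{t,T\}$, and $0<\lambda(t_0)<1$. For $|\varepsilon|<t_0$,
\begin{equation}\label{eq:shift}
\Fp(t+\varepsilon,\theta)=F\big(\lambda(t_0+\varepsilon),\ \Fp(t-t_0,\theta)\big).
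\end{equation}
The right side is differentiable at $\varepsilon=0$ by L2 and the chain rule.\footnote{Spreading regularity from one point to all points in this way is a standard device for functional equations; see \citet{jarai}.} This proves (a).

\medskip\noindent\textbf{The derivative at $t=0$.}
Assume [C] and fix $\theta$. Since $F_0=\id$, for small $x>0$ the map $F_x$ is $C^1$ near $\theta$ with invertible derivative, and $g(x)<\infty$. Also $g(x)>0$, since $F_x\neq\id$ by Lemma~\ref{lem:arch}. In local coordinates, the inverse function theorem gives a $C^1$ map $H$ with $H\circ F_x=\id$ near $\theta$. (At a boundary point of $\Theta$, apply it to a $C^1$ extension of $F_x$.) For small $t\ge0$,
\begin{equation}\label{eq:zero}
\Fp(t,\theta)=H\big(\Fp(t+g(x),\theta)\big),
\end{equation}
and the right side is differentiable at $t=0$ by (a). This proves (b).
\end{proof}

\section{Deferred Proofs and Further Results}\label{app:further}

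\counter*

\begin{proof}
Let $c(\tau)=\sqrt{2\tau-\tau^2}$ for $0\le\tau\le1$, and $c(\tau)=1$ for $\tau\ge1$. Define $\psi_t:\mathbb R\to\mathbb R$ by $\psi_t(c(\tau))=c(\tau+t)$ on $[0,1]$, and as the identity elsewhere. Put
\[
\Psi_t(p,q,z)=\begin{cases}(\psi_t p,\ q,\ z)&\text{if $q$ is rational,}\\ (p,\ q,\ \psi_t z)&\text{otherwise,}\end{cases}
\qquad F(x,\theta)=\Psi_{x^2}\theta ,
\]
with $x*y=\min\{1,\sqrt{x^2+y^2}\}$. Axioms L1, L4 and L5 are immediate, and L3 holds with $\delta(y,x,\theta)=\sqrt{y^2-x^2}$. Trajectories are differentiable, because $c$ is differentiable on $(0,\infty)$ and $c(x^2)=x\sqrt{2-x^2}$. For $x>0$, the update $F_x$ is discontinuous wherever $p$ or $z$ lies in $[0,1)$. So every update is the identity on the open set $\Theta_F$, and L2 holds.

Suppose that $g$ and $G$ exist. Put $k(t,\theta)=g(\sqrt t,\theta)$, so that $G(k(t,\theta),\theta)=\Psi_t\theta$ for $t\in[0,1]$. In the square $Q=[0,1]^2\times\{0\}$ consider the closed sets
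\[
A_n=\{\theta\in Q:\ k(t,\theta)\ge\sqrt t/n\ \text{ for all }t\in[0,1]\}.
\]
Let $\theta=(p,q,0)\in Q$ with $q$ irrational. Then $\|\Psi_t\theta-\theta\|=c(t)\ge\sqrt t$. Differentiability at time $0$ gives an $n$ such that $\|G(\tau,\theta)-\theta\|\le n\tau$ for all $\tau\le1/n$. Together these show that $\theta\in A_n$.

Thus $Q$ is covered by the sets $A_n$ and countably many line segments. By Baire's theorem, one member of a countable closed cover of $Q$ has nonempty interior in $Q$, and it must be some $A_n$. Choose $\theta=(p,q,0)$ in that interior with $q$ rational and $p<1$. For all small $\varepsilon>0$, the states $\Psi_t\theta$ with $t\le\varepsilon$ lie in $A_n$. So for every $N$,
\[
\sigma_N:=\sum_{i=0}^{N-1}k\big(\varepsilon/N,\ \Psi_{i\varepsilon/N}\theta\big)\ \ge\ \sqrt{N\varepsilon}/n ,
\]
while $G(\sigma_N,\theta)=\Psi_\varepsilon\theta$ by L5. Letting $N\to\infty$ gives $\Psi_\varepsilon\theta=G(\infty,\theta)$ for all small $\varepsilon>0$. This is impossible, since $\psi_\varepsilon p$ is strictly increasing for small $\varepsilon$.
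\end{proof}

\lenient*

\begin{proof}
Lemmas~\ref{lem:arch} and~\ref{lem:half} use $\delta$ only with first argument below $1$, and no derivative of $F$ at $\top$ is used anywhere. The waived continuity is used only for $\rho$, and only if $e=1$. In that case take the residual $t'-t$, which is continuous except at $t=t'=\infty$. The inclusion $\Theta_{\Fp}\subseteq\Theta_F$ now holds because $g$ is finite on $[0,1)$. The rest of the proof is unchanged.
\end{proof}

We end with two supplements on smoothness. The first limits where the exception in Theorem~\ref{thm:main}(a) can occur.

\begin{prop}\label{prop:extra}
Let $\Theta$ be a manifold, and let $\Fp$ be as constructed above.
\begin{enumerate}[label=(\alph*),nosep]
\item Even without {\upshape[C]}, the trajectory of $\theta$ is differentiable at time $0$ whenever $\theta\in\Theta_F$ is not a boundary point of $\Theta$.
\item If $F$ is $C^1$ on $[\bot,\top)\times\Theta$, then $\Fp$ is $C^1$ on $[0,\infty)\times\Theta$. Its trajectories are then integral curves of the continuous vector field $\partial_t\Fp(0,\cdot)$.
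\end{enumerate}
\end{prop}

\begin{proof}
(a) Take coordinates with $\theta=0$, and a closed ball $B\subseteq\Theta_F$ centered at $0$. By joint continuity and compactness, $\eta\mapsto\eta-F_x\eta$ maps $B$ continuously into itself for small $x>0$. By Brouwer's theorem such a map has a fixed point $\eta$, and then $F_x\eta=\theta$. So $\Fp(t,\theta)=\Fp(t+g(x),\eta)$, which is differentiable at $t=0$ because $0<g(x)<\infty$.

(b) If $t_n\to t<T$, then every limit point $x$ of $\lambda(t_n)$ satisfies $F_x=h(t)$ and $x<1$. Hence $\Fp$ and $\partial_\theta\Fp$ are continuous on $[0,T)\times\Theta$. By \eqref{eq:shift},
\[
\partial_t\Fp(t,\theta)=\lambda'(t_0)\;\partial_\chi F\big(\lambda(t_0),\ \Fp(t-t_0,\theta)\big),
\]
which is continuous for $t_0<t<T$, and $t_0$ can be taken arbitrarily small. So $\Fp$ is $C^1$ on $(0,T)\times\Theta$, and by \eqref{eq:add} on $(0,\infty)\times\Theta$. Equation~\eqref{eq:zero} now holds on a whole neighborhood of $(0,\theta)$, which extends this to time $0$. The last claim follows by differentiating $\Fp(\varepsilon+t,\theta)=\Fp(\varepsilon,\Fp(t,\theta))$ at $\varepsilon=0$.
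\end{proof}

\end{document}
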